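\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\EDM}{{\rm EDM}}
\newcommand{\AEDM}{{\rm AEDM}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Modal clustering asymptotics for heavy tails and all vanishing bandwidths, with an adaptive bandwidth selector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modal clustering takes as groups the domains of attraction of the modes of a density. The accuracy of a kernel-based partition can be measured by its expected distance in measure from the population partition. For univariate data, Casa, Chac\'on and Menardi approximated this risk through the displacement of the local minima. We determine its first-order behavior over the whole range of vanishing bandwidths, for both light and regularly varying tails. Two further terms appear, due to the fragmentation of the tails and to the splitting of the modes. Within this class of densities, the earlier formula holds at bandwidths of order $n^{-1/7}$ if and only if $x^3\log x\,\PP(|X|>x)\to0$; a finite mean is not enough. For power tails of index $\alpha<3$, the optimal bandwidth is an explicit multiple of $(\log n/n)^{\alpha/(5\alpha+6)}$. We also give a data-based bandwidth that attains the optimal risk, constant included, without knowledge of the tails or of the number of clusters.
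\end{abstract}

\section{Introduction}

A clustering method can be studied as a statistical estimator once its population target has been specified. In modal clustering, the target is the partition of the sample space into the domains of attraction of the density modes \cite{chacon15}. The usual estimator is the corresponding partition for a kernel density estimate, computed by mean shift \cite{FH75}. Its quality depends on the bandwidth, and a principled choice of bandwidth requires a precise description of the risk.

Casa, Chac\'on and Menardi \cite{CCM} proposed such a description for univariate data. Their criterion is the \textit{expected distance in measure} (EDM), the mean probability mass that receives a wrong label. Their main theorem expresses it through the bias and variance of the estimated local minima, and leads to a bandwidth of order $n^{-1/7}$.

Displacing a true boundary is one of three ways in which a small bandwidth can produce a wrong partition. A spurious minimum next to a true mode cuts a cluster in two. A spurious minimum in a tail detaches all the mass lying beyond it. This paper evaluates the three losses together, with exact constants.

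Our main result removes the rate restrictions on the bandwidth in \cite{CCM} and covers heavy tails, including those with no mean. It yields necessary and sufficient conditions for the earlier formula, and shows that the moment assumption under which that formula was stated does not suffice. When the tail index is below three, the tails change the order of both the optimal bandwidth and the optimal risk. Our second result is a bandwidth selector that adapts to this effect and is asymptotically as good as the best deterministic bandwidth.

Section \ref{sec:back} sets out the framework and recalls the result of \cite{CCM}. Section \ref{sec:main} presents the new approximation and its consequences. Section \ref{sec:select} deals with data-based selection, and Section \ref{sec:concl} concludes. All proofs are in Appendix \ref{app}.

\section{Background}\label{sec:back}

Let $X$ be a real random variable with density $f$ and distribution function $F$. For a set $C$ we write $\PP(C)=\int_Cf$. Suppose that $\{f>0\}$ is an interval $(a_-,a_+)$, possibly unbounded, in which $f$ has modes $M_j$ and local minima $m_j$,
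$$M_1<m_1<M_2<\dots<m_{r-1}<M_r .$$
With $m_0=a_-$ and $m_r=a_+$, the population clustering $\mathscr C_0$ consists of the intervals $C_j=(m_{j-1},m_j)$.

Given independent copies $X_1,\dots,X_n$ of $X$, a kernel $K$ and a bandwidth $h$, put
$$\hat f_h(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad f_h=\E\hat f_h .$$
Two points belong to the same cluster of $\hat{\mathscr C}_h$ when the solutions of $x'(t)=\hat f_h'(x(t))$ starting from them have the same limit. This definition makes sense even if $\hat f_h$ has degenerate critical points, and all its clusters are intervals.

The \textit{distance in measure} \cite{chacon15} between the two clusterings, and its expectation, are
\begin{equation}\label{eq:d}
d_h=1-\sup\sum_{j=1}^r\PP(C_j\cap D_j),\qquad \EDM(h)=\E d_h .
\end{equation}
The supremum is over disjoint sets $D_1,\dots,D_r$, each of which is a cluster of $\hat{\mathscr C}_h$ or is empty. For finite partitions this agrees with the definition by symmetric differences used in \cite{CCM}.

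Write $R_k=\int(K^{(k)})^2$ and $\mu_2(K)=\int x^2K(x)dx$. Let $\psi(\mu,\sigma^2)=\E|\mu+\sigma Z|$, where $Z$ is standard normal with density $\phi$. Theorem 1 of \cite{CCM}\footnote{All references to statements in \cite{CCM} are to the arXiv version of January 2019.} asserts that $\EDM(h)$ is asymptotically equivalent to
\begin{equation}\label{eq:AEDM}
\AEDM(h)=\sum_{j=1}^{r-1}\frac{f(m_j)}{f''(m_j)}\,
\psi\Big(\tfrac12\mu_2(K)f'''(m_j)h^2,\ \frac{R_1f(m_j)}{nh^3}\Big).
\end{equation}
Apart from smoothness and nondegeneracy, its hypotheses are that $\E|X|<\infty$, $h\to0$, $nh^5/\log n\to\infty$, and that $nh^7$ is bounded away from zero. Its proof equates the numbers of local minima of $\hat f_h$ and $f$, and then uses the expansion of Grund and Hall \cite{GH95} for the mean absolute error of a kernel mode estimator. We denote the minimizer of \eqref{eq:AEDM} by $h_{\AEDM}$.

\section{The risk of kernel modal clustering}\label{sec:main}

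\subsection{Asymptotic risk and optimal bandwidth}

Apart from \cite{CCM}, work on the risk of modal clustering has concentrated on consistency \cite{chacon15} and on upper bounds \cite{ACSW15,CGW17}. Limit laws for estimated gradient lines were recently obtained in \cite{AQ26}, and bandwidths designed for the density gradient were applied to clustering in \cite{CD13}.

Spurious modes have their own literature. Mammen, Marron and Fisher \cite{MMF92} computed the expected number of modes of $\hat f_h$, and Mammen \cite{M95} described how it changes at the orders $n^{-1/5}$ and $n^{-1/3}$. The same two orders reappear below. Spurious modes in the tails are a known obstacle in testing for multimodality \cite{HY01}. For Gaussian data they were located by Geshkovski, Rigollet and Sun \cite{GRS24}, who explain their position by the signal-to-noise ratio of $\hat f_h'$. That ratio also drives our tail analysis. These works concern the number of modes, whereas the EDM depends on how much mass the modes detach.

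We make the following assumptions.
\begin{itemize}
\item[(A1)] The density $f$ is continuous on $\mathbb R$ and continuously differentiable on $(a_-,a_+)$. Its only critical points there are the $M_j$ and the $m_j$, with $r\ge2$. Near each of them $f$ has three continuous derivatives and $f''\ne0$.
\item[(A2)] The kernel $K$ is a probability density with mean zero, vanishes outside $(-1,1)$, and has four bounded derivatives on $\mathbb R$.
\item[(A3)] Each of the two tails is of one of the following types.

\textit{Light:} $|f'|\ge cf^{\theta}$ near the endpoint $a_\pm$, for some $c>0$ and $\theta<5/4$.

\textit{Heavy:} $a_\pm=\pm\infty$, and $|f'(\pm x)|$ is regularly varying as $x\to\infty$ with index $-\alpha_\pm-2$, for some $\alpha_\pm\in(0,3]$.
\end{itemize}
Normal mixtures and exponential tails are light. So are tails that decay like a power at a finite endpoint, and those with $|f'|$ regularly varying of index $-\alpha-2$ for some $\alpha>3$. In particular, (A3) holds for finite mixtures of Student densities with any degrees of freedom.

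Our approximation has three terms. The \textit{boundary term} is \eqref{eq:AEDM} with the exact bias,
$$B(h)=\sum_{j=1}^{r-1}\frac{f(m_j)}{f''(m_j)}\,\psi\Big(f_h'(m_j),\ \frac{R_1f(m_j)}{nh^3}\Big).$$

For a heavy tail of index $\alpha=\alpha_\pm$, and for $h\le1$, let $x_\pm$ be the unique positive solution of
\begin{equation}\label{eq:xpm}
\frac{\PP(\pm X>x)}{x^3}=\frac{2R_1}{\alpha(\alpha+1)^2(\alpha+3)}\,\frac{\log(nh^{-\alpha})}{nh^3},
\end{equation}
and put $T_\pm(h)=\PP(\pm X>x_\pm)$. For a light tail put $T_\pm(h)=0$. The \textit{tail term} is $T(h)=T_-(h)+T_+(h)$.

Finally, let $W$ be a two-sided Brownian motion, and define
$$G(t)=R_2^{-1/2}\int K'(t-u)\,dW(u),\qquad
q(\lambda)=\PP\{t\mapsto G(t)-\lambda t\text{ has more than one zero}\}.$$
The \textit{splitting term} is $S(h)=\sum_{j=1}^rw_jq(\lambda_j)$, where
$$w_j=\min\{F(M_j)-F(m_{j-1}),\,F(m_j)-F(M_j)\},\qquad
\lambda_j=|f''(M_j)|\Big(\frac{nh^5}{R_2f(M_j)}\Big)^{1/2}.$$

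For very small bandwidths we also need $I=(f')^2/f$ and the nondecreasing function
$$\Lambda(s)=1-\sum_{j=1}^r\sup\{\PP(J):J\subset C_j\text{ is a compact interval on which }I>s\},$$
where $\sup\emptyset=0$. It satisfies $\Lambda(0+)=\sum_jw_j$ and $\Lambda(\infty-)=\Lambda(\infty)=1$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $h=h_n\to0$.
\begin{itemize}
\item[(a)] If $nh^3/\log n\to\infty$, then
\begin{equation}\label{eq:main}
\EDM(h)\sim B(h)+T(h)+S(h).
\end{equation}
\item[(b)] If $nh^3/\log n\to2R_1/(3s)$ for some $s\in(0,\infty]$, then all limit points of $\EDM(h)$ lie in $[\Lambda(s-),\Lambda(s)]$. In particular, $\EDM(h)\to\Lambda(s)$ for $s=\infty$ and for all but countably many finite $s$.
\end{itemize}
\end{theorem}

Every vanishing bandwidth sequence has a subsequence covered by (a) or (b). The function $q$ depends only on the kernel, and its extreme behavior is explicit.

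\begin{lemma}\label{lem:q}
The function $q$ is positive and continuous on $(0,\infty)$. It satisfies $q(\lambda)\to1$ as $\lambda\to0$ and $q(\lambda)\sim\phi(\lambda)/\lambda^3$ as $\lambda\to\infty$.
\end{lemma}

To compare \eqref{eq:main} with \eqref{eq:AEDM}, set
$$\beta=\tfrac12\mu_2(K)\sum_{j=1}^{r-1}\frac{f(m_j)|f'''(m_j)|}{f''(m_j)},\qquad \lambda_*=\min_j\lambda_j .$$
A Taylor expansion gives $B(h)=\AEDM(h)+o(h^2)$. Hence $B(h)\sim\AEDM(h)$ if $\beta>0$ or if $nh^7$ is bounded. It remains to decide when the other two terms can be dropped.

\begin{corollary}\label{cor:iff}
Assume (A1)--(A3).
\begin{itemize}
\item[(a)] If $h\asymp n^{-1/7}$, then $\EDM(h)\sim\AEDM(h)$ if and only if
\begin{equation}\label{eq:tail}
x^3\log x\ \PP(|X|>x)\to0\quad\text{as }x\to\infty .
\end{equation}
\item[(b)] Suppose that \eqref{eq:tail} holds, that $h\to0$ and $nh^3\to\infty$, and that either $\beta>0$ or $nh^7$ is bounded. Then $\EDM(h)\sim\AEDM(h)$ if and only if
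\begin{equation}\label{eq:thr}
\lambda_*^2-\tfrac25\log n+\tfrac{12}5\log\log n\to\infty .
\end{equation}
\end{itemize}
\end{corollary}

Since Theorem \ref{thm:main} leaves out no small bandwidths, it also allows us to minimize the EDM itself.

\begin{corollary}\label{cor:opt}
Assume (A1)--(A3) and $\beta>0$. Fix a sufficiently small $h_0>0$, and let $h^*$ minimize $\AEDM+T$ over $[n^{-1/5},h_0]$. Then
$$\EDM^*:=\inf_{0<h\le h_0}\EDM(h)\sim\AEDM(h^*)+T(h^*),$$
and a sequence $h\in(0,h_0]$ satisfies $\EDM(h)\sim\EDM^*$ if and only if $h\sim h^*$. In particular:
\begin{itemize}
\item[(a)] If \eqref{eq:tail} holds, then $h^*\sim h_{\AEDM}$.
\item[(b)] Suppose that $x^\alpha\PP(\pm X>x)\to A_\pm<\infty$, with $0<\alpha<3$ and $A_-+A_+>0$. Put
$$\gamma=\frac\alpha{\alpha+3},\qquad
\Theta=\big(A_-^{1-\gamma}+A_+^{1-\gamma}\big)\Big(\frac{2R_1(\alpha+2)}{\alpha(\alpha+1)^2(5\alpha+6)}\Big)^{\gamma}.$$
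Then
$$h^*\sim\Big(\frac{3\gamma\Theta}{2\beta}\Big)^{1/(2+3\gamma)}\Big(\frac{\log n}n\Big)^{\alpha/(5\alpha+6)},
\qquad \EDM^*\sim\frac{5\alpha+6}{3\alpha}\,\beta\,(h^*)^2 .$$
\end{itemize}
\end{corollary}

\subsection{Some remarks}

\begin{remark}
Take a mixture of two well separated translates of the Student density with two degrees of freedom. It has a finite mean and meets the hypotheses of \cite[Theorem 1]{CCM}. For $h=n^{-1/7}$, Theorem \ref{thm:main} gives
$$\EDM(h)\asymp n^{-8/35}(\log n)^{2/5},\qquad\text{whereas}\qquad \AEDM(h)\asymp n^{-10/35}.$$
The earlier theorem therefore needs an additional tail hypothesis. The step that fails is the equality of the numbers of local minima on the whole line. A finite mean is the right condition in \cite{GH95}, where only the global mode matters. If $\beta>0$, the optimal bandwidth in this example has order $(\log n/n)^{1/8}$ and its risk has order $(\log n/n)^{1/4}$.
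\end{remark}

\begin{remark}
No moment condition can replace (A3). Consider a right tail on which $f'=-\sum_kc_k\varphi_k$, with $c_k>0$ and smooth bumps $0\le\varphi_k\le1$. Let the sets $\{\varphi_k>0\}$ form a locally finite cover of the tail, ordered from left to right, and let $\varphi_k$ be the only nonzero bump on some interval $J_k$. If the $c_k$ are small enough, then $f$ is smooth and has all moments; its support may even be bounded.

Fix the $c_k$ with odd $k$. This bounds $f$ and $1-F$ from below on every $J_k$. Choose $n_k\to\infty$ so that these bounds and the length of $J_k$ exceed $1/\log n_k$, and then take $c_k\le1/n_k$ for even $k$. Lemma \ref{lem:cut}(ii) below, applied to the middle half of $J_k$, gives $\EDM(n^{-1/7})\ge(1-o(1))/\log n$ along $n=n_k$ with $k$ even.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} describes the whole risk curve. The risk tends to one below the order $(\log n/n)^{1/3}$, and at that order it falls to $\sum_jw_j$. It stays at this level until $h$ reaches the order $n^{-1/5}$, because every cluster is cut in two at its mode. It then decays exponentially in $nh^5$ until $B+T$ takes over.
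\end{remark}

\begin{remark}
Because $B$ contains the exact bias, \eqref{eq:main} also applies when $f'''(m_j)=0$ for all $j$, however slowly $h$ vanishes. This includes the symmetric densities discussed in \cite[Remark 4]{CCM}.
\end{remark}

\section{Data-based bandwidth selection}\label{sec:select}

The selectors in \cite{CCM} minimize a plug-in estimate of \eqref{eq:AEDM}, or of an upper bound for it, and so aim at the order $n^{-1/7}$. By Corollary \ref{cor:opt}, this order can be wrong. There is no need to estimate the tail index, however, because the tail loss can be observed. It is essentially the share of the sample that falls outside the main clusters.

We first construct a plug-in estimate in the spirit of \cite{CCM}. Let $g=n^{-1/9}$. Consider the points at which $\hat f_g'=0$, $\hat f_g''>0$ and $\hat f_g>0$, and keep those lying between the sample quantiles of orders $(\log n)^{-2}$ and $1-(\log n)^{-2}$. Call them $\tilde m_1,\dots,\tilde m_{\hat r-1}$; this defines $\hat r$. Let $\widehat{\AEDM}(h)$ be \eqref{eq:AEDM} with $r$ replaced by $\hat r$ and each $f^{(k)}(m_j)$ replaced by $\hat f_g^{(k)}(\tilde m_j)$.

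Next, let $\hat U_h$ be the proportion of observations outside the $\hat r$ most populated clusters of $\hat{\mathscr C}_h$. Let $\mathcal H_n$ consist of the numbers $n^{-1/6}(1+1/\log n)^k$, $k=0,1,\dots$, that do not exceed $1/\log\log n$. The proposed bandwidth is
\begin{equation}\label{eq:hhat}
\hat h=\mathop{\rm argmin}_{h\in\mathcal H_n}\big\{\widehat{\AEDM}(h)+\hat U_h\big\}.
\end{equation}
Ties are resolved in favor of the smallest bandwidth. If the pilot step returns no point, or infinitely many, we set $\hat h=n^{-1/6}$.

\begin{theorem}\label{thm:select}
Under the conditions of Corollary \ref{cor:opt}, $\hat h/h^*\to1$ in probability, and
$$\frac{\E\,d_{\hat h}}{\inf_{0<h\le h_0}\EDM(h)}\longrightarrow1 .$$
\end{theorem}

The same sample is used for the pilot, the selection and the final clustering. The expectation accounts for all three uses.

\section{Conclusions}\label{sec:concl}

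To first order, the risk of univariate kernel modal clustering is the sum of a boundary term, a tail term and a splitting term. The formula of \cite{CCM} corresponds to the first of these, and Corollary \ref{cor:iff} gives its exact range of validity under (A1)--(A3). For tail indices below three, the optimal bandwidth balances the bias of the boundaries against the fragmentation of the tails. Adding the observed fragmentation to the plug-in criterion gives a selector that is asymptotically optimal for both light and heavy tails.

These results concern one dimension and compactly supported kernels. They are asymptotic, and we have not studied the finite-sample behavior of \eqref{eq:hhat}. It would be of interest to obtain similar formulas for methods that merge clusters after the mean shift step, such as that of \cite{WH26}.

\appendix
\section{Proofs}\label{app}

Throughout, $c$ and $C$ are positive constants whose values may change. We write $\bar F=1-F$, $\ell=\log n$ and $\sigma_h=(nh^3)^{-1/2}$. An event holds \textit{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$. Since $\psi(\mu,\sigma^2)\asymp|\mu|+\sigma$,
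$$B(h)\asymp\sigma_h+\sum_j|f_h'(m_j)|\ge n^{-1/2}.$$
Events of probability $o(n^{-1/2})$ can therefore be ignored in \eqref{eq:main}. When proving a limit we pass freely to subsequences.

An interval is \textit{cut} if it contains points $x<y$ with $\hat f_h'(x)<0<\hat f_h'(y)$. No estimated cluster contains a cut interval. An interval on which $\hat f_h'$ has no zero lies in a single estimated cluster.

\subsection{The function $q$}

\begin{proof}[Proof of Lemma \ref{lem:q}]
The process $G(t)=R_2^{-1/2}\int K''(t-u)W(u)du$ is stationary and Gaussian. It has $C^2$ paths, $G'(0)$ is standard normal, and $G(t)=o(|t|)$ almost surely. Put $Y(t)=G(t)-\lambda t$.

Bulinskaya's lemma \cite{AW09} states that a process with $C^1$ paths and bounded one-dimensional densities almost surely has no point where it vanishes together with its derivative. So $Y$ has finitely many zeros, all simple. Their number is unchanged by a small change of $\lambda$, which shows that $q$ is continuous. The variables $G(2k)$, $k\in\mathbb Z$, are independent and symmetric, so they change sign at least twice. These sign changes persist in $Y$ for small $\lambda$, and thus $q(0+)=1$.

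We next derive a weighted form of Rice's formula. Let $N_a$ be the number of $t$ with $Y(t)=a$ and $Y'(t)>0$. The process $Y(t+\cdot)$ has the law of $Y(\cdot)-\lambda t$. Hence, for every $a$, $N_a$ is almost surely finite and $\PP(N_a\ge1)=q(\lambda)$. The change of variables formula gives
$$\int_0^\lambda1\{N_a\ge1\}\,da=\int\frac{Y'(t)_+}{N_{Y(t)}}\,1\{0\le Y(t)\le\lambda\}\,dt ,$$
with $0/0=0$. Take expectations, shift $t$ to the origin, and use $\int1\{0\le Y(0)-\lambda t\le\lambda\}dt=1$. This yields
\begin{equation}\label{eq:rice}
\lambda q(\lambda)=\E\big[(G'(0)-\lambda)_+/N_{Y(0)}\big].
\end{equation}
The same computation without the weight gives $\lambda\E N_0=\E(G'(0)-\lambda)_+>0$, so $q$ is positive.

Write $G(t)=G'(0)\varrho(t)+H(t)$, where $\varrho(t)={\rm Cov}(G(t),G'(0))$. Then $H$ is independent of $G'(0)$, and $H'(0)=0$. Substituting $G'(0)=\lambda+v/\lambda$ in \eqref{eq:rice} gives
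\begin{equation}\label{eq:qint}
q(\lambda)=\frac{\phi(\lambda)}{\lambda^3}\int_0^\infty ve^{-v-v^2/(2\lambda^2)}\,\E\big[1/N(v,\lambda)\big]\,dv .
\end{equation}
Here $N(v,\lambda)\ge1$ counts the zeros with positive slope of
$$y(t)=\lambda\{\varrho(t)-t\}+v\varrho(t)/\lambda+H(t)-H(0).$$

We have $\varrho(0)=0$ and $\varrho'(t)=R_2^{-1}\int K''(t+u)K''(u)du$. The latter is a $C^2$ correlation function that is smaller than one for $t\neq0$ and vanishes for $|t|\ge2$. Also $\varrho'''(0)=-R_3/R_2<0$. Consequently
$$|t-\varrho(t)|\ge c\min(|t|^3,|t|),\qquad|\varrho(t)|\le|t|,\qquad|H(t)-H(0)|\le C_H\min(t^2,|t|),$$
with $C_H$ almost surely finite. Fix $v$ and $H$. These bounds show that, for large $\lambda$, all zeros of $y$ satisfy $|t|\le A/\lambda$, where $A$ depends only on $v$ and $H$. As $\lambda\to\infty$,
$$\lambda^2y(z/\lambda)\to vz+\tfrac12H''(0)z^2-\frac{R_3}{6R_2}z^3$$
in $C^1$ on compact sets. This cubic has three simple zeros, and its slope is positive only at the middle one. Hence $N(v,\lambda)=1$ for large $\lambda$. Dominated convergence in \eqref{eq:qint} finishes the proof.
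\end{proof}

\subsection{The sign of the estimated derivative}

\begin{lemma}\label{lem:dev}
There is a constant $C$, depending only on $K$, with the following property. If $0\le k\le3$, $t>0$ and $f\le\bar f$ on $[x-2h,x+2h]$, then with probability at least $1-e^{-t}$,
$$\sup_{|y-x|\le h}|\hat f_h^{(k)}(y)-f_h^{(k)}(y)|\le\big(\sqrt{2R_kt}+C\big)\Big(\frac{\bar f}{nh^{2k+1}}\Big)^{1/2}+\frac{Ct}{nh^{k+1}}.$$
\end{lemma}

\begin{proof}
Let $V$ be $nh^{k+1}$ times the supremum. It is the supremum of absolute values of centered i.i.d.\ sums. Their summands are bounded by $b=2\|K^{(k)}\|_\infty$, and each sum has variance at most $v=nh\bar fR_k$. Bousquet's inequality \cite{B02} states that, with probability at least $1-e^{-t}$,
$$V\le\E V+\sqrt{2t(v+2b\E V)}+bt/3 .$$
The right side is at most $2\E V+\sqrt{2tv}+4bt/3$. The inequality $\sup|u|\le|u(x)|+\int_{x-h}^{x+h}|u'|$ and the Cauchy--Schwarz inequality give $\E V\le C(nh\bar f)^{1/2}$.
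\end{proof}

Suppose that $nh\ge\ell$, and let $J$ be a fixed bounded interval. A union bound shows that
\begin{equation}\label{eq:unif}
\sup_J|\hat f_h^{(k)}-f_h^{(k)}|\le\omega\Big(\frac{\ell}{nh^{2k+1}}\Big)^{1/2}
\end{equation}
holds with probability $1-O(1/n)$ if $\omega$ is a large constant, and w.o.p.\ if $\omega=\omega_n\to\infty$.

The next lemma identifies the signal-to-noise ratio at which spurious minima appear. It does not use (A3).

\begin{lemma}\label{lem:cut}
Let $J=J_n\subset(a_-,a_+)$ be compact intervals of length $Nh$, with $N\ge n^\eta$ for some $\eta>0$. Suppose that, uniformly in $x\in J$ and $|y-x|\le2h$,
\begin{equation}\label{eq:reg}
f(y)/f(x)\to1,\qquad hf'(y)/f(x)\to0,\qquad nhf(x)\to\infty .
\end{equation}
Put $\rho(x)=|f_h'(x)|\{nh^3/(R_1f(x))\}^{1/2}$.
\begin{itemize}
\item[(i)] If $\inf_J\rho^2\ge2\kappa\log N$ for a constant $\kappa>1$, then $\hat f_h'$ has the sign of $f_h'$ throughout $J$, except with probability at most $N^{1-\kappa+o(1)}$.
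\item[(ii)] If $\sup_J\rho^2\le2\kappa\log N$ for a constant $\kappa\in(0,1)$, then $J$ is cut w.o.p.
\end{itemize}
Moreover, if $nh$ is bounded, every fixed subinterval of $(a_-,a_+)$ of positive length is cut w.o.p.
\end{lemma}

\begin{proof}
Write $\nu=nhf(x)$. By \eqref{eq:reg}, $\rho(x)^2=o(\nu)$ uniformly on $J$.

For (i), cover $J$ by $\lceil N\rceil$ windows of radius $h$ centered at points $x\in J$. On the part of such a window that lies in $J$,
$$|f_h'|\ge(1-o(1))\{2\kappa R_1f(x)\log N\}^{1/2}\sigma_h .$$
Apply Lemma \ref{lem:dev} with $k=1$ and $t=\kappa'\log N$, for any $\kappa'<\kappa$. Since $t\to\infty$ and $t=o(\nu)$, its bound equals $(1+o(1))\{2R_1f(x)t\}^{1/2}\sigma_h$, which is smaller than $|f_h'|$. A union bound gives (i).

For (ii), first let the sample size be Poisson with mean $n$, and put $Y_x=\sum_iK'((x-X_i)/h)$. Then $|\E Y_x|=\rho(x)(R_1\nu)^{1/2}$. Take any sequence $x=x_n\in J$, and set
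$$p=\max\{\rho(x),\min(\nu,\log N)^{1/4}\},\qquad V=\frac{Y_x-\E Y_x}{p(R_1\nu)^{1/2}}.$$
Then $p\to\infty$, $p^2=o(\nu)$ and eventually $p^2\le2\kappa\log N$. For fixed real $z$, put $a=zp(R_1\nu)^{-1/2}$, which tends to zero. We have
$$p^{-2}\log\E e^{zp^2V}=p^{-2}nh\int\{e^{aK'(u)}-1-aK'(u)\}f(x-hu)\,du\to z^2/2 .$$
By the G\"artner--Ellis theorem \cite{DZ98}, this convergence implies $\PP(\pm V>1)=e^{-(1+o(1))p^2/2}$. Thus each sign of $Y_x$ has probability at least $N^{-\kappa+o(1)}$, uniformly on $J$.

Each half of $J$ contains $\lfloor N/4\rfloor$ points spaced $2h$ apart, and the corresponding $Y_x$ are independent. The probability of finding no negative value in the left half, or no positive value in the right half, is at most $2\exp(-N^{1-\kappa+o(1)})$. Conditioning on the sample size being $n$ multiplies this bound by $O(n^{1/2})$. This proves (ii).

For the last claim, we may take the interval compact. If $nh$ is bounded, each sign of $Y_x$ has probability at least $cnh$, as one sees by considering windows with exactly one observation. The same argument then gives a failure probability $O(n^{1/2}e^{-cn})$.
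\end{proof}

\subsection{Tails, minima and modes}

Fix a small $\delta>0$ and put $b_-=F^{-1}(\delta)$ and $b_+=F^{-1}(1-\delta)$. We require that the closed $2\delta$-neighborhoods of the critical points be disjoint and lie in $(b_-,b_+)$. We also require that, on each of them, $f$ be $C^3$ and $f''$ stay within a factor two of its central value. Define
$$\tau_-=\sup\{x\le b_-:\hat f_h'(x)\le0\},\qquad\tau_+=\inf\{x\ge b_+:\hat f_h'(x)\ge0\},$$
and let $U_h=F(\tau_-)+\bar F(\tau_+)$.

\begin{lemma}\label{lem:tail}
Let $h\to0$ with $nh^5\ge1$, and let $\eps>0$. Then:
\begin{itemize}
\item[(i)] $U_h\ge(1-\eps)T(h)$ w.o.p.;
\item[(ii)] $U_h\le(1+\eps)T(h)+\eps\sigma_h$ with probability tending to one;
\item[(iii)] $U_h\le C\{T(h)+\sigma_h\}$ with probability $1-O(1/n)$.
\end{itemize}
Consequently, $\E U_h=T(h)+o(T(h)+\sigma_h)$.
\end{lemma}

\begin{proof}
It suffices to treat the right tail. Note that $n^{-1/2}\le\sigma_h\le n^{-1/5}$.

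\textit{Light tail.} Since $f$ is bounded, we may assume $1<\theta<5/4$. After reducing $c$, we have $-f'\ge cf^\theta$ almost everywhere on $[b_+-\delta,\infty)$, where $f$ is absolutely continuous. Integrating $f\le Cf^{1-\theta}|f'|$ gives $\bar F\le Cf^{2-\theta}$.

For $x\ge b_+$, Jensen's inequality and the monotonicity of $f$ give
$$-f_h'(x)\ge cf_h(x)^\theta,\qquad f_h(x)\ge f(x)\int_0^1K\ge cf(x).$$
Since $K\ge0$, we have $(K')^2\le2\|K''\|_\infty K$, and so ${\rm Var}\,\hat f_h'(x)\le Cf_h(x)\sigma_h^2$. The summands of $\hat f_h'(x)$ are $O(1/(nh^2))$. Bernstein's inequality yields
$$\PP\{\hat f_h'(x)>f_h'(x)/2\}\le\exp\big(-c\min\{nh^3f_h(x)^{2\theta-1},nh^2f_h(x)^\theta\}\big)\le\exp\big(-cnh^3f(x)^{2\theta-1}\big).$$

Let $\bar F(x_n)=\eps\sigma_h/2$. On $[b_+,x_n]$ we have $f\ge c\sigma_h^{1/(2-\theta)}$. Hence $nh^3f^{2\theta-1}\ge c\sigma_h^{-(5-4\theta)/(2-\theta)}$, which is at least a positive power of $n$. The interval has length at most $1/f(x_n)\le n^C$, and on it $|f_h'|\ge n^{-C}$. Also $|\hat f_h''|\le Ch^{-3}\le Cn$. A union bound over a grid of polynomial size now shows that $\hat f_h'<0$ on $[b_+,x_n]$ w.o.p. Thus $\bar F(\tau_+)\le\eps\sigma_h/2$ w.o.p.

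\textit{Heavy tail.} Let $\alpha=\alpha_+$ and $L=\log(nh^{-\alpha})/(\alpha+3)$, so that $L\asymp\ell$. Karamata's theorem on integrals of regularly varying functions \cite{BGT87} gives, as $x\to\infty$,
$$f(x)\sim\frac{x|f'(x)|}{\alpha+1},\qquad\bar F(x)\sim\frac{xf(x)}\alpha,\qquad I(x)\sim\alpha(\alpha+1)^2\frac{\bar F(x)}{x^3}.$$
By \eqref{eq:xpm}, $I(x_+)\sim2R_1L/(nh^3)$. It follows that $\log x_+\sim\log(nh^3)/(\alpha+3)$, and therefore $\log(x_+/h)\sim L$.

By continuity and the uniform convergence theorem for regular variation, $f(y)\sim f(x)$ and $f'(y)\sim f'(x)$ uniformly in $x\ge b_+$ and $|y-x|\le2h$. Moreover, $f'/f$ is bounded on this range, and $nhf(x_+)\asymp Lx_+^2/h^2\to\infty$. So \eqref{eq:reg} holds on $[b_+,ux_+]$ for each fixed $u>0$, and $\rho^2\sim nh^3I/R_1$ uniformly there. Consequently,
$$\inf_{[b_+,ux_+]}\rho^2\sim2Lu^{-\alpha-3}\quad(u<1),\qquad
\sup_{[ux_+,u^2x_+]}\rho^2\sim2Lu^{-\alpha-3}\quad(u>1).$$
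Both intervals have $\log N\sim L$. For $u<1$, Lemma \ref{lem:cut}(i) gives
$$\PP(\tau_+\le ux_+)\le\exp\{(1-u^{-\alpha-3}+o(1))L\}.$$
This tends to zero, and is $O(1/n)$ if $u$ is small. For $u>1$, Lemma \ref{lem:cut}(ii) gives $\tau_+\le u^2x_+$ w.o.p. Since $\bar F(ux_+)\sim u^{-\alpha}T_+(h)$, claims (i)--(iii) follow. The formula for $\E U_h$ follows by bounded convergence on the event in (iii).
\end{proof}

Let $\hat m_j^-$ and $\hat m_j^+$ be the smallest and largest zeros of $\hat f_h'$ in $[m_j-\delta,m_j+\delta]$. If there is none, set both equal to $m_j$. Put
$$\Gamma_h=\sum_{j=1}^{r-1}\Big[\{F(m_j)-F(\hat m_j^-)\}_++\{F(\hat m_j^+)-F(m_j)\}_+\Big].$$
The next lemma is a local version of the calculation in \cite{GH95,CCM}, under a weaker bandwidth condition.

\begin{lemma}\label{lem:min}
If $h\to0$ and $nh^5\to\infty$, then $\E\Gamma_h^2=O(B(h)^2)$ and $\E\Gamma_h\sim B(h)$.
\end{lemma}

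\begin{proof}
Fix $m=m_j$. Put $\Delta=\max_\pm|\hat m_j^\pm-m|$ and $e_n=|f_h'(m)|+\sigma_h$, so that $e_n=o(h)$. For $|x-m|\le\delta$ we have $f_h''(x)\ge c$, and hence $|f_h'(x)|\ge c|x-m|-e_n$.

Let $z$ exceed a suitable constant, and let $k\ge0$ be an integer. A zero $x$ with $ze_n+kh\le|x-m|\le ze_n+(k+1)h$ forces $|\hat f_h'(x)-f_h'(x)|\ge c(z+k)\sigma_h$. The bound of Lemma \ref{lem:dev} for the first derivative is at most $C(1+t)\sigma_h$. Such a zero therefore exists with probability at most $2e^{-c(z+k)}$. Summing over $k$ gives $\PP(\Delta>ze_n)\le Ce^{-cz}$. As $f$ is bounded, the first claim follows.

With probability tending to one, $\hat f_h'$ has opposite signs at $m\pm\delta$, and all its zeros between these points lie in $[m-h,m+h]$. On the latter interval, $\hat f_h''=f''(m)+o_P(1)$ uniformly, by Lemma \ref{lem:dev}. The zero is then unique, and the mean value theorem gives
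$$\Gamma_h=\sum_j\frac{f(m_j)}{f''(m_j)}|\hat f_h'(m_j)|+o_P(B(h)).$$
By Lindeberg's theorem, $\{\hat f_h'(m)-f_h'(m)\}/\sigma_h$ converges in law to $N(0,R_1f(m))$. Its second moment is bounded, so the convergence also holds in the $L_1$ Wasserstein distance. Hence
$$\E|\hat f_h'(m)|=\psi\big(f_h'(m),R_1f(m)\sigma_h^2\big)+o(\sigma_h).$$
Uniform integrability now gives the second claim.
\end{proof}

Let $\mathcal S_j$ be the event that $\hat f_h'$ has more than one zero in $[M_j-\delta,M_j+\delta]$. We evaluate its probability by strong approximation, a classical tool for kernel estimators \cite{S78}.

\begin{lemma}\label{lem:split}
If $h\to0$ and $nh^3\to\infty$, then $\PP(\mathcal S_j)=(1+o(1))q(\lambda_j)+o(n^{-1/2})$.
\end{lemma}

\begin{proof}
Write $M=M_j$ and $\lambda=\lambda_j$. Suppose that $\lambda^2\ge A\ell$ for a large constant $A$. By \eqref{eq:unif}, $\hat f_h''<0$ on $[M-\delta,M+\delta]$ with probability $1-O(1/n)$. Both $\PP(\mathcal S_j)$ and $q(\lambda)$ are then $O(1/n)$.

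Suppose next that $\lambda\to0$. For fixed $k_0$, the variables $\hat f_h'(M+2kh)/\sigma_h$, $1\le k\le k_0$, converge jointly to independent centered normal variables. The probability of at least two sign changes tends to $1-2k_02^{-k_0}$. Thus $\PP(\mathcal S_j)\to1$, and also $q(\lambda)\to1$.

It remains to treat $c\le\lambda^2\le A\ell$, in which case $h=n^{-1/5+o(1)}$. For $h\ell\le|x-M|\le\delta$ we have $|f_h'(x)|\ge ch\ell\ge c\sigma_h\ell$. By \eqref{eq:unif}, w.o.p.\ there is no zero in this range. So we only need to count the zeros of
$$\hat Y(t)=\{nh^3/(R_2f(M))\}^{1/2}\hat f_h'(M+ht),\qquad|t|\le\ell .$$

Let $F_n$ be the empirical distribution function. By the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT75}, on a suitable probability space there is a Brownian bridge $\mathbb B$ such that, for all $z>0$,
$$\PP\big\{\|n(F_n-F)-n^{1/2}\mathbb B\circ F\|_\infty>C\ell+z\big\}\le Ce^{-cz}.$$
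Write $\mathbb B(F(x))=\int_{-\infty}^xf^{1/2}dW_0-\zeta F(x)$, where $W_0$ is a two-sided Brownian motion and $\zeta=\int f^{1/2}dW_0$. Put $W(u)=h^{-1/2}\{W_0(M+hu)-W_0(M)\}$. W.o.p., the norm above is $O(\ell^2)$, $|\zeta|\le\ell$, and $|W|\le\ell^2$ on $[-\ell-1,\ell+1]$. Integration by parts and a Taylor expansion of $f_h'$ then give
$$\hat Y(t)=-\lambda t+R_2^{-1/2}\int K'(t-u)\Big(\frac{f(M+hu)}{f(M)}\Big)^{1/2}dW(u)
+O\Big(\lambda h\ell^2+\frac{\ell^2}{\sqrt{nh}}+\ell h^{3/2}\Big)$$
in $C^1[-\ell,\ell]$. The three errors come from the mean, the coupling and $\zeta$, respectively. A further integration by parts shows that replacing the square root by one costs $O(h\ell^3)$. Thus, with $Y(t)=G(t)-\lambda t$ and $\epsilon=n^{-1/6}$, w.o.p.
$$|\hat Y-Y|+|\hat Y'-Y'|\le\epsilon\quad\text{and}\quad|Y'|+|Y''|\le C\ell^2\quad\text{on }[-\ell,\ell].$$
The suprema of $|G|$ over unit intervals have a common law with Gaussian tails. Hence, w.o.p., we also have $|Y(t)|\ge\lambda|t|/2$ for all $|t|\ge\ell$.

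Assume these bounds, and suppose that no $t\in[-\ell,\ell]$ has both $|Y(t)|\le\epsilon$ and $|Y'(t)|\le\epsilon$. Then every function $Y+z(\hat Y-Y)$, $0\le z\le1$, has only simple zeros in $[-\ell,\ell]$, and none at $\pm\ell$. So $Y$ and $\hat Y$ have the same number of zeros.

If such a $t$ does exist, some point of a fixed grid of mesh $\epsilon/\ell^3$ has $|Y|\le2\epsilon$ and $|Y'|\le2\epsilon$. The variables $G(t)$ and $G'(t)$ are independent, and $\lambda\epsilon\to0$. This event therefore has probability at most
$$C(\ell^4/\epsilon)\,\epsilon^2\phi(\lambda)=o(q(\lambda)),$$
because $q(\lambda)\ge c\ell^{-3/2}\phi(\lambda)$ by Lemma \ref{lem:q}.
\end{proof}

\subsection{The main results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Remove from $[b_-,b_+]$ the open $\delta$-neighborhoods of the critical points. This leaves $2r$ intervals, which we call flanks, of total probability $1-O(\delta)$. Here and below, the constants in $O(\delta)$ do not depend on $\delta$. By \eqref{eq:unif}, the event $\mathcal G$ that $\hat f_h'$ has the sign of $f'$ on every flank holds w.o.p.

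On $\mathcal G$, the two flanks next to $M_j$ ascend to the smallest and to the largest zero in $[M_j-\delta,M_j+\delta]$. They share a cluster exactly when $\mathcal S_j$ fails, and flanks of different modes never do. Within the flanks, the best match for $C_j$ thus retains both of its flanks if $\mathcal S_j$ fails, and the heavier one otherwise. Hence
\begin{equation}\label{eq:macro}
d_h=\sum_jw_j1_{\mathcal S_j}+O(\delta)\quad\text{on }\mathcal G .
\end{equation}
If $nh^5$ is bounded, then $S(h)\ge c$ and $B(h)+T(h)\to0$. In this case \eqref{eq:main} follows from \eqref{eq:macro} and Lemma \ref{lem:split} on letting $\delta\to0$.

Suppose now that $nh^5\to\infty$, and let $\mathcal S=\bigcup_j\mathcal S_j$. Then $\PP(\mathcal S)\to0$. By \eqref{eq:macro} and Lemma \ref{lem:split},
$$\E[d_h1_{\mathcal S}]=\{1+O(\delta)+o(1)\}S(h)+o(n^{-1/2}).$$
On $\mathcal G\setminus\mathcal S$, the cluster containing the flanks of $M_j$ is $(\hat m_{j-1}^+,\hat m_j^-)$, where $\hat m_0^+=\tau_-$ and $\hat m_r^-=\tau_+$. Matching it with $C_j$ for each $j$ loses mass $\Gamma_h+U_h=O(\delta)$. Any other matching loses at least $\min_j\PP(C_j)-O(\delta)$. So, for small $\delta$,
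\begin{equation}\label{eq:micro}
d_h=\Gamma_h+U_h\quad\text{on }\mathcal G\setminus\mathcal S .
\end{equation}
Lemma \ref{lem:min} and the Cauchy--Schwarz inequality give $\E[\Gamma_h1_{\mathcal S}]=o(B(h))$. Since $U_h\le2\delta$, we also have $\E[U_h1_{\mathcal S}]=O(\delta)S(h)+o(n^{-1/2})$. Therefore
$$\EDM(h)=(1+o(1))B(h)+\E U_h+\{1+O(\delta)+o(1)\}S(h).$$
Apply Lemma \ref{lem:tail}, and let $\delta\to0$.

(b) First let $s<\infty$, so that $\log(1/h)\sim\ell/3$. On a fixed compact interval $J\subset(a_-,a_+)$ of positive length, \eqref{eq:reg} holds and
$$\rho(x)^2=2\{I(x)/s+o(1)\}\log N$$
uniformly. By Lemma \ref{lem:cut}, with probability tending to one, $J$ lies in one cluster if $\min_JI>s$, and is cut if $\max_JI<s$.

Choose intervals $J_j\subset C_j$ that nearly attain the suprema in $\Lambda(s)$. With probability tending to one, each lies in one cluster. These clusters are distinct, because $I(m_j)=0$ and so small intervals around the $m_j$ are cut. This proves $\limsup\EDM(h)\le\Lambda(s)$.

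For the lower bound, take $0<s'<s$. Divide $[b_-,b_+]$ into finitely many closed cells, each of probability at most $\delta$, on which $I$ oscillates by less than $s-s'$. With probability tending to one, every cell meeting $\{I\le s'\}$ is cut. Let $D$ be any estimated cluster. The cells contained in $D\cap C_j$ then form a compact interval, possibly empty, on which $I>s'$. They carry all but at most $4\delta$ of the mass of $D\cap C_j$. So $d_h\ge\Lambda(s')-4r\delta$. Let $\delta\to0$ and $s'\uparrow s$.

If $s=\infty$, every cell is cut w.o.p. This follows from Lemma \ref{lem:cut}(ii) when $nh\to\infty$, and from the last claim of that lemma when $nh$ is bounded. Thus $d_h\ge1-4r\delta$ w.o.p.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
For an unbounded light right tail, with $1<\theta<5/4$, we have $(f^{1-\theta})'\ge c$. Hence $f(x)=O(x^{-1/(\theta-1)})$, where $1/(\theta-1)>4$. So light tails always satisfy their part of \eqref{eq:tail}.

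For a heavy right tail and $n^{-1/5}\le h\le1$, we have $\log x_+\asymp\ell$, and \eqref{eq:xpm} gives
\begin{equation}\label{eq:ratio}
T_+(h)^2/\sigma_h^2\asymp x_+^3\log x_+\,\bar F(x_+).
\end{equation}
The left tail is analogous. Thus \eqref{eq:tail} implies $T(h)=o(\sigma_h)$ in this range.

(a) Here $B(h)\sim\AEDM(h)\asymp\sigma_h$ and $S(h)=o(\sigma_h)$. The equivalence therefore holds exactly when $T(h)=o(\sigma_h)$. We have just seen that \eqref{eq:tail} is sufficient for this. Conversely, $x_+$ tends to infinity with bounded ratios between consecutive values of $n$, and $\bar F$ is monotone. So if \eqref{eq:ratio} tends to zero, then $x^3\log x\,\bar F(x)\to0$ along all real $x$.

(b) If $nh^5$ is bounded along a subsequence, then \eqref{eq:thr} fails. So does the equivalence, since along that subsequence $\EDM(h)\ge c$ by Theorem \ref{thm:main}, while $\AEDM(h)\to0$. Assume therefore that $nh^5\to\infty$. The equivalence then amounts to $S(h)=o(\AEDM(h))$.

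If $\lambda_*^2\ge2\ell$, both this relation and \eqref{eq:thr} hold. If $\lambda_*^2\le2\ell$, then $\AEDM(h)\asymp\sigma_h\asymp n^{-1/5}\lambda_*^{-3/5}$, and Lemma \ref{lem:q} gives
$$S(h)/\AEDM(h)\asymp n^{1/5}\lambda_*^{-12/5}e^{-\lambda_*^2/2}.$$
This tends to zero exactly when $\lambda_*^2+\frac{12}5\log\lambda_*^2-\frac25\ell\to\infty$. That condition and \eqref{eq:thr} each force $\lambda_*^2\asymp\ell$, so they are equivalent.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
Put $Q=\AEDM+T$ and $Q^*=Q(h^*)$. Since $\beta>0$, we have $Q(h)\asymp h^2+V(h)$, where $V(h)=\sigma_h+T(h)$ is continuous and decreasing. For a heavy tail, $T_\pm$ is a regularly varying function of the right side of \eqref{eq:xpm}, with index $\alpha_\pm/(\alpha_\pm+3)$ at zero. Let $\gamma$ be the smallest such index, or $1/2$ if both tails are light. The solution $\bar h$ of $h^2=V(h)$ then satisfies
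\begin{equation}\label{eq:hbar}
\bar h=n^{-\gamma/(2+3\gamma)+o(1)},\qquad0<\gamma/(2+3\gamma)\le1/7 .
\end{equation}

Pass to a subsequence along which $\sigma_{\bar h}/\bar h^2\to a\in[0,1]$. Locally uniformly in $t>0$,
$$\frac{Q(t\bar h)}{\bar h^2}\to\sum_j\frac{f(m_j)}{f''(m_j)}\psi\Big(\tfrac12\mu_2(K)f'''(m_j)t^2,\ a^2R_1f(m_j)t^{-3}\Big)+(1-a)t^{-3\gamma}.$$
The function $\E|\mu+\sigma Z|$ is convex in $(\mu,\sigma)$, nondecreasing in $|\mu|$, and strictly increasing in $\sigma>0$. So the limit is strictly convex in $\log t$. It also diverges at both ends, and hence has a unique minimizer. By the monotonicity of $h^2$ and $V$, we have $Q(t_n\bar h)/\bar h^2\to\infty$ whenever $t_n\to0$ or $t_n\to\infty$. It follows that $h^*\asymp\bar h$ and that, for sequences in $[n^{-1/5},h_0]$,
\begin{equation}\label{eq:sep}
Q(h)\sim Q^*\quad\Longleftrightarrow\quad h\sim h^* .
\end{equation}

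By Theorem \ref{thm:main}, $\EDM(h)\ge(1-o(1))Q(h)$ if $n^{-1/5}\le h\to0$. The two sides are equivalent if also $h\ge n^{-1/6}$, which covers $h\sim h^*$. The same theorem gives $\EDM(h)\ge c$ for $h\le n^{-1/5}$.

It remains to exclude bandwidths that do not vanish. Choose $j$ with $f'''(m_j)\ne0$, and take $h_0\le1$ so small that $f_h'(m_j)\ne0$ for $0<h\le h_0$. Suppose that $h\to h_\infty\in(0,h_0]$. By \eqref{eq:unif}, $\hat f_h'$ has no zero in some fixed neighborhood of $m_j$, with probability tending to one. This neighborhood then lies in one cluster, so one of its halves is mislabeled. Again $\EDM(h)\ge c$, and the general assertion follows.

Under \eqref{eq:tail}, $Q\sim\AEDM$ uniformly by \eqref{eq:ratio}, and \eqref{eq:sep} gives (a). In case (b) we have $\gamma<1/2$, so $a=0$. For $h\asymp\bar h$, \eqref{eq:hbar} gives
$$\log(nh^{-\alpha})\sim\frac{(\alpha+2)(\alpha+3)}{5\alpha+6}\,\ell .$$
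Solving \eqref{eq:xpm} then yields $Q(h)\sim\beta h^2+\Theta\{\ell/(nh^3)\}^\gamma$. Minimizing this expression gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:select}]
Keep the notation of the previous proof, and note that $Q^*\ge cn^{-2/7}$. By \eqref{eq:hbar}, there is a deterministic $h^\circ\in\mathcal H_n$ with $h^\circ\sim h^*$. A statement that holds w.o.p.\ along every sequence $h\in\mathcal H_n$ holds w.o.p.\ for all $h\in\mathcal H_n$ at once: take the worst sequence and apply a union bound.

\textit{Step 1: a good event.} By \eqref{eq:unif}, w.o.p.\ the event $\mathcal G$ holds for all $h\in\mathcal H_n$. Also, w.o.p., $\hat f_h'\to f'$ and $\hat f_h''\to f''$ on the $\delta$-neighborhoods of the critical points, uniformly in $x$ and in $h\in\mathcal H_n$. Each such neighborhood then contains exactly one zero. By \eqref{eq:micro} and the mean value theorem,
\begin{equation}\label{eq:s1}
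d_h=U_h+\sum_j\Big\{\frac{f(m_j)}{f''(m_j)}+o(1)\Big\}|\hat f_h'(m_j)|\quad\text{uniformly in }h\in\mathcal H_n .
\end{equation}
The Dvoretzky--Kiefer--Wolfowitz inequality gives $\|F_n-F\|_\infty\le n^{-2/5}/3$ w.o.p.

The same facts hold for the pilot bandwidth $g$. Since $ng^7=n^{2/9}$, its estimates of the derivatives of orders up to three converge uniformly near the $m_j$. By Lemma \ref{lem:tail}(iii), $U_g\le n^{-c}$ with probability $1-O(1/n)$. On this event the two sample quantiles lie in $(\tau_-,b_-)$ and $(b_+,\tau_+)$, with $\tau_\pm$ computed from $\hat f_g$. Hence $\hat r=r$, and all the plugged-in quantities converge to their targets. For each $h\in\mathcal H_n$, the complement of the $r$ most populated clusters then consists of $(-\infty,\tau_-]$, $[\tau_+,\infty)$ and $r-1$ points.

Fix $\eps\in(0,1)$. Recall that $\psi(\mu,\sigma^2)$ is Lipschitz in $(\mu,\sigma)$ and that $\AEDM(h)\asymp h^2+\sigma_h$. Using also Lemma \ref{lem:tail}, we obtain an event $\mathcal E$ of probability $1-O(1/n)$ on which \eqref{eq:s1} holds, $U_{h^\circ}\le CQ^*$, and, for all $h\in\mathcal H_n$,
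$$\Big|\frac{\widehat{\AEDM}(h)}{\AEDM(h)}-1\Big|\le\eps,\qquad|\hat U_h-U_h|\le n^{-2/5},\qquad U_h\ge(1-\eps)T(h).$$

\textit{Step 2: the selected bandwidth.} On $\mathcal E$, the definition of $\hat h$ gives
\begin{equation}\label{eq:s2}
(1-\eps)Q(\hat h)\le(1-\eps)\AEDM(\hat h)+U_{\hat h}\le(1+\eps)\AEDM(h^\circ)+U_{h^\circ}+2n^{-2/5}.
\end{equation}
By Lemma \ref{lem:tail}, $U_{h^\circ}=T(h^\circ)+o_P(Q^*)$. As $\eps$ is arbitrary, $Q(\hat h)/Q^*\to1$ in probability. By \eqref{eq:sep}, $\hat h/h^*\to1$ in probability.

The values of $\AEDM$ and of $T$ at $\hat h$ and at $h^\circ$ therefore differ by $o_P(Q^*)$. The two inequalities in \eqref{eq:s2} now give $U_{\hat h}=U_{h^\circ}+o_P(Q^*)$.

\textit{Step 3: the risk.} Fix $j$ and put $\xi(h)=\hat f_h'(m_j)-f_h'(m_j)$. Differentiating the summands in $h$ gives $\|\xi'(h)\|_{L_2}\le Cn^{-1/2}h^{-5/2}$. Hence, for deterministic $h_1<h_2$,
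\begin{equation}\label{eq:s3}
\Big\|\sup_{h_1\le h\le h_2}|\xi(h)-\xi(h_1)|\Big\|_{L_2}\le C(\sigma_{h_1}-\sigma_{h_2}).
\end{equation}
Taking $h_1=(1-\eta)h^\circ$ and $h_2=(1+\eta)h^\circ$, with $\eta$ arbitrarily small, shows that $\xi(\hat h)-\xi(h^\circ)=o_P(Q^*)$. The same is true of the biases, since $f_h'(m_j)=\frac12\mu_2(K)f'''(m_j)h^2+o(h^2)$. By \eqref{eq:s1}, we conclude that $d_{\hat h}-d_{h^\circ}=o_P(Q^*)$.

It remains to prove uniform integrability. Take $\eps=1/2$. On $\mathcal E$, \eqref{eq:s2} bounds each of $U_{\hat h}$, $\hat h^2$ and $\sigma_{\hat h}$ by $CQ^*$. Define $h_1$ by $\sigma_{h_1}=CQ^*$, so that $\hat h\ge h_1$. Then \eqref{eq:s1} gives
$$d_{\hat h}\le CQ^*+C\sum_j\sup_{h_1\le h\le1}|\hat f_h'(m_j)-f_h'(m_j)|\quad\text{on }\mathcal E .$$
By \eqref{eq:s3} and $\|\xi(h_1)\|_{L_2}\le C\sigma_{h_1}$, the right side has $L_2$ norm $O(Q^*)$. The complement of $\mathcal E$ contributes $O(n^{-1/2})=o(Q^*)$ to the $L_2$ norm of $d_{\hat h}$. The same bounds hold for $d_{h^\circ}$. Therefore
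$$\E d_{\hat h}=\EDM(h^\circ)+o(Q^*)\sim\EDM^* .\qedhere$$
\end{proof}

\end{document}
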